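# The price of fairness consistency: nearly tight query bounds for uniform individual fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair learning algorithm should satisfy its fairness constraint, lose little accuracy and be cheap to run. To obtain all three, Kim, Ohn, Kim and Kim (2022) replaced the hinge surrogate by a non-convex surrogate called SLIDE. We show that for their constraint of uniform individual fairness the three goals are incompatible, and we quantify the trade-off. The learner accesses the similarity metric by requesting adversarial examples, and we count these requests.

With polynomially many requests, the best dimension-free risk convergence rate of a fairness-consistent learner is $(\log n)^{-1/2+o(1)}$, although polynomial rates are statistically possible. If the fraction of unfairly treated individuals may exceed its target by a factor $C$, then $\exp(\Theta(1/(C\gamma)^2))$ requests are necessary and, up to polynomial factors, sufficient for constant excess risk. Here $\gamma$ is the tolerated difference between similar individuals. The factor $O(1/\gamma)$ lost by the hinge surrogate is therefore optimal up to $\sqrt{\log(1/\gamma)}$. The lower bounds are unconditional and hold for learners that know the data distribution, have unlimited computation and output arbitrary functions.

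## 1. Introduction

Prediction models used in lending, hiring or admissions are often required to give similar scores to similar people (Dwork et al., 2012). In-processing methods impose this requirement as a constraint on empirical risk minimization. The constraint counts violations, so it is discontinuous, and a surrogate is optimized in its place.

Kim et al. (2022) asked whether the resulting model obeys the original constraint as the sample grows, a property they call *fairness consistency*. They introduced *uniform individual fairness* (UIF): at most a fraction $\alpha$ of individuals may have a similar individual whose score differs from theirs by more than $\gamma$. They argued that the convex hinge surrogate is inadequate and proposed the ramp-shaped SLIDE surrogate. Under regularity conditions they proved polynomial convergence rates for its global minimizer. Their evidence that SLIDE can be optimized is experimental.

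This leaves open whether *any* affordable method is fairness-consistent at a polynomial rate, and, if none is, how much can be gained over the hinge.

Several earlier works are close. For pairwise metric fairness, Rothblum and Yona (2018) give a convex method that loses a factor $1/\gamma$ in the level of fairness. They also prove cryptographic hardness of perfect fairness. Kim, Reingold and Rothblum (2018) study a relaxed notion under limited access to the metric. For group fairness, Woodworth et al. (2017) prove hardness under an average-case assumption, and Song et al. (2026) study Fisher consistency of surrogates. Nemirovski and Shapiro (2006) show that a rescaled hinge is the best member of a natural family of convex approximations to a chance constraint, which does not limit non-convex methods.

Our oracle is a real-valued version of the attack oracle of Montasser et al. (2021). For robust classification, they reach twice the optimal error with a number of queries polynomial in the Littlestone dimension. For halfspaces with margin $\gamma$, Long and Servedio (2011) obtain the approximation factor $1/(\gamma\sqrt{\log(1/\gamma)})$ in polynomial time. Diakonikolas et al. (2019) obtain the factor $C$ in time exponential in $\tilde O(1/(C\gamma)^2)$. Their lower bounds are conditional, concern proper learners, and nearly match only for constant $C$.

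The aim of this paper is to determine the cost of UIF with no complexity assumption and no restriction on the model that is returned. The contributions are the following.

- We prove that excess risk $b$ at nearly the target level of fairness costs $\exp(\tilde\Theta(1/b^2))$ queries. Polynomial convergence rates are thus out of reach for every surrogate, optimizer and architecture that uses polynomially many queries (Theorems 1 and 2).
- We prove that exceeding the target level by a factor $C$ still costs $\exp(\Theta(1/(C\gamma)^2))$ queries. Below this cost, a fair learner can be forced to have almost trivial risk, even though an almost perfect fair linear model exists (Theorems 1 and 3).
- We show that if the guarantees need only hold in expectation, a logarithmic factor $C$ removes the exponential dependence on $1/b$ (Theorem 4).

## 2. Learning under uniform individual fairness: Review

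### 2.1 The fairness constraint

An *instance* consists of:

- a compact set $\mathcal X\subset\mathbb R^d$ inside the Euclidean ball of radius $R\ge1$;
- a distribution of $(X,Y)$ on $\mathcal X\times\{-1,1\}$;
- a similarity metric and a radius $\epsilon$.

Write $x\sim v$ when $x$ and $v$ are within distance $\epsilon$ in the similarity metric. Only this relation matters. Every reflexive symmetric relation arises in this way: put distinct related points at distance $\epsilon$ and unrelated points at distance $2\epsilon$. We assume that the relation is a closed subset of $\mathcal X^2$ and that $x\sim v$ implies $\|x-v\|\le1$.

For a Borel function $f$, define
$$
\Delta_f(x)=\sup_{v\sim x}|f(v)-f(x)|,\qquad \phi(f;\gamma)=\mathbf P(\Delta_f(X)>\gamma),\qquad L(f)=\mathbf E\,\ell(Yf(X)),
$$
where $\ell(t)=\log(1+e^{-t})$. The UIF constraint is $\phi(f;\gamma)\le\alpha$.

Our benchmark is the class $\mathcal F=\{f_\theta=\langle\theta,\cdot\rangle:\|\theta\|\le1\}$, with optimal fair risk
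$$
L^\star=\min\{L(f):f\in\mathcal F,\ \phi(f;\gamma)\le\alpha\}.
$$
The feasible set contains $0$ and is closed by Fatou's lemma, so the minimum is attained at some $\theta^\star$. Lower bounds for this benchmark also hold for every larger one.

We call $f$ an **$(a,b)$-solution** if
$$
\phi(f;\gamma)\le\alpha+a\qquad\text{and}\qquad L(f)\le L^\star+b .
$$
A learner has *convergence rates* $(a_n,b_n)$ on a class of instances if, from $n$ observations, it returns an $(a_n,b_n)$-solution with probability tending to one uniformly over the class. It is *fairness-consistent* if $a_n\to0$.

### 2.2 Learning algorithms and adversarial queries

SLIDE replaces $\phi(f;\gamma)$ by the empirical mean of $\min\{1,(\Delta_f(x_i)-\gamma)_+/\tau\}$. Evaluating it, or taking a gradient step, requires one adversarial example for each $x_i$. We give the learner a perfect routine for this task.

**Definition 1 (Adversarial query).** A query consists of a Borel function $f$, a point $x$ and a number $\lambda\ge0$. The oracle returns some $v\sim x$ with $|f(v)-f(x)|>\lambda$, or reports that none exists. If $f$ is continuous, the returned point maximizes $|f(v)-f(x)|$. The oracle is a fixed function of the query and is part of the instance. The learner has no other access to $\sim$.

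Taking $f$ to be the indicator of a point tests whether two given individuals are similar. A run of $K$ gradient steps on the SLIDE objective, with any network, costs $nK$ queries.

Slack in the threshold can be exchanged for risk. Let $\tau=\gamma b/2$, $f\in\mathcal F$ and $f'=f/(1+b/2)$. Since $L$ is convex and $L(0)=\log2$,
$$
\phi(f';\gamma)=\phi(f;\gamma+\tau),\qquad L(f')\le L(f)+b/2. \tag{1}
$$

This gives the guarantee of the rescaled hinge surrogate. Since $\Delta_f\le1$ on $\mathcal F$, the model $f_{\theta^\star}$ satisfies the convex constraint $\mathbf E(\Delta_f(X)-\gamma)_+\le\alpha$. Minimize $L$ under this constraint and apply Markov's inequality and (1). The result has excess risk at most $b$ and unfairness at most $C\alpha$, where
$$
C=2/(\gamma b). \tag{2}
$$

## 3. The dropping walk: A new algorithm

The hinge surrogate is inaccurate because the few individuals whom $f_{\theta^\star}$ treats unfairly can have large violations. The following procedure tries to identify them and drop their constraints.

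The input is a list of points $x_1,\dots,x_n$, a nonempty closed convex subset $\Theta$ of the unit ball, numbers $\tau,k>0$ and an integer $m\ge1$. Put
$$
T=\lceil4/\tau^2\rceil,\qquad J=\lceil(48k/(m\tau))^2\rceil .
$$
Say that $\theta$ *violates* $i$ if $\Delta_{f_\theta}(x_i)>\gamma+\tau$. Each index has a score $z_i$, initially $0$. For rounds $j=1,\dots,J$, do the following.

1. Make $m$ passes. Each pass starts at the projection of $0$ onto $\Theta$ and has $T$ steps. In one step:
   - Take the first index $i$ that is violated by the current $\theta$, has not been dropped, and has been used fewer than $T$ times in this round. If there is none, halt and return $\theta$.
   - Obtain from the oracle a vector $w=\pm(v-x_i)$ with $v\sim x_i$ and $\langle\theta,w\rangle>\gamma+\tau$.
   - Record $(w,-\gamma)\in\mathbb R^{d+1}$ for $i$, and replace $\theta$ by the projection of $\theta-w/\sqrt T$ onto $\Theta$.
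2. Let $h_{ij}$ be $1/T$ times the sum of the vectors recorded for $i$ in this round. Draw one vector $\xi_j\sim\mathcal N(0,I_{d+1})$ and add $\langle h_{ij},\xi_j\rangle$ to each $z_i$.
3. Permanently drop every index with $z_i\ge\sqrt{8J}$.

If the vectors $\xi_j$ had mean $(\theta^\star,1)$, only the scores of the exceptional individuals could drift upwards. Centered Gaussian vectors imitate this behaviour with probability $e^{-O(J)}$. The walk with frozen coordinates is inspired by discrepancy algorithms (Bansal, 2010; Lovett and Meka, 2012).

## 4. Theoretical analysis

All proofs are in the Appendix. Repeating the dropping walk gives the following upper bound.

**Theorem 1 (Upper bound).** *Let $\alpha,\gamma,a,b,\delta\in(0,1)$. There is a learner that returns an $(a,b)$-solution in $\mathcal F$ with probability at least $1-\delta$. It uses*
$$
\tilde O\Big(\frac{R^2}{b^2}+\frac1{(\min\{a,\alpha\}\,\gamma b)^2}\Big)
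$$
*observations. The number of its queries and projected gradient steps is at most*
$$
\mathrm{poly}\Big(\frac1\alpha,\frac1a,\frac1\gamma,\frac1b,\log\frac1\delta\Big)\cdot\exp\Big\{O\Big(\frac{\alpha^2}{a^2\gamma^2b^2}\Big)\Big\}.
$$

### 4.1 Risk convergence rate

We first fix $\alpha$ and $\gamma$, as Kim et al. (2022) do.

**Theorem 2 (Lower bound near the target level).** *Fix $\alpha\in(0,1/2]$ and $\gamma\in(0,1/4]$. There are $c,b_0>0$ with the following property. For every $b\le b_0$ and every learner making at most*
$$
\exp\Big\{\frac{c}{b^2\log(1/b)}\Big\}
$$
*queries, there is an instance with $R=1$ and $d\le b^{-2}$ on which the learner returns an $(\alpha/2,b)$-solution with probability at most $0.1$. The learner may know the distribution of $(X,Y)$ and may return any Borel function.*

**Corollary 1 (Optimal convergence rate).** *Fix $\alpha,\gamma$ as in Theorem 2 and consider all instances with $R=1$.*

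1. *Every fairness-consistent learner making $n^{O(1)}$ queries has $b_n=\Omega(1/\sqrt{\log n\log\log n})$. This holds already for $d\le\log^2n$.*
2. *Whenever $b_n\sqrt{\log n}\to\infty$, some fairness-consistent learner attains the rate $b_n$ with $n^{o(1)}$ queries.*
3. *With unlimited queries, the rates $a_n=b_n=\tilde O(n^{-1/4})$ are attainable.*

### 4.2 Level of fairness

Next we give up consistency and allow unfairness $C\alpha$. We also allow a larger threshold and an almost trivial risk.

**Theorem 3 (Lower bound for every inflation factor).** *For every $\eta\in(0,1/2)$ and $\Gamma\ge1$ there is $c>0$ with the following property. Let $\alpha,\gamma>0$ and $C\ge1$ satisfy $C\gamma\le c$ and $C\alpha\le c\gamma$. For every learner making at most*
$$
\exp\{c/(C\gamma)^2\}
$$
*queries, there is an instance with $d\le\gamma^{-2}$, $R\le\gamma^{-1}$ and $L^\star\le\eta$ on which, with probability at least $0.9$, the output $\hat f$ satisfies*
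$$
\phi(\hat f;\Gamma\gamma)>C\alpha\qquad\text{or}\qquad L(\hat f)>\log2-\eta .
$$
*The learner may know the distribution of $(X,Y)$ and may return any Borel function.*

The value $\log 2$ is the risk of the constant model $0$.

**Corollary 2 (The hinge is nearly optimal).** *Fix $b\in(0,\log2)$, and let $\alpha=\gamma^2$ and $R=1/\gamma$. There are $c,c'>0$ such that, for $2\le C\le c/\gamma$, the number of queries needed to obtain unfairness $C\alpha$ and excess risk $b$ with probability $2/3$ lies between*
$$
\exp\{c/(C\gamma)^2\}\qquad\text{and}\qquad\mathrm{poly}(1/\gamma)\exp\{c'/(C\gamma)^2\}.
$$
*In particular, the best factor attainable with $\mathrm{poly}(1/\gamma)$ queries is $C=\Theta\big(1/(\gamma\sqrt{\log(1/\gamma)})\big)$.*

By (2), no such method improves on the hinge by more than a factor $O(\sqrt{\log(1/\gamma)})$.

### 4.3 Guarantees in expectation

The dependence on $1/b$ can be avoided if we accept a logarithmic factor $C$ and average over the learner's randomness.

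**Theorem 4 (Polynomial dependence on the excess risk).** *There is an absolute constant $c$ with the following property. Let $\alpha,\gamma,b\in(0,1/2]$ and $C\ge c\log(R/b)$. Some learner uses polynomially many observations, makes at most*
$$
\mathrm{poly}(d,1/b)\cdot\Big(\frac R{\alpha\gamma}\Big)^{c+c/(C\gamma)^2}
$$
*queries, and returns $\hat f$ with $\mathbf E\,\phi(\hat f;\gamma)\le C\alpha$ and $\mathbf E\,L(\hat f)\le L^\star+b$.*

Thus polynomially many queries give $C=O(1/\gamma+\log(R/b))$, compared with $2/(\gamma b)$ in (2).

The dependence on $C\gamma$ cannot be avoided in this way. Markov's inequality and Theorem 3, applied with $10C$ and $\eta=0.01$, show that these guarantees still require $\exp(\Omega(1/(C\gamma)^2))$ queries in the range of that theorem.

### 4.4 Remarks on the assumptions

The lower bounds concern learners that access the metric through queries, and they let the dimension grow. They do not contradict the rates of Kim et al. (2022), which concern a global minimizer in fixed dimension. Nor do they exclude algorithms tailored to one known metric.

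Some condition like $C\alpha\le c\gamma$ is needed in Theorem 3. The model $f_{\theta^\star}$ satisfies the convex constraint $\mathbf E\Delta_f\le\gamma+\alpha$. Rounding the best model under this constraint to a randomly shifted grid of mesh $b$ changes its risk by at most $b$ and leaves expected unfairness at most $2(\gamma+\alpha)/b$.

The learner of Theorem 4 economizes on queries only. It manipulates an exponentially large set of parameters.

## 5. Conclusion and discussion

For uniform individual fairness, the gap between the hinge surrogate and the true constraint cannot be closed cheaply by a better surrogate. Closing it takes exponentially many adversarial examples in the worst case, whatever model is trained. Kim et al. (2022) remarked that a wider ramp is computationally preferable. Theorems 1 and 2 quantify this: for fixed $\alpha$ and $\gamma$, the accuracy associated with width $\tau=\gamma b/2$ costs $\exp(\tilde\Theta(1/\tau^2))$ queries.

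Three questions remain open. Is the logarithm in Theorem 2 necessary? What is the high-probability cost when $C$ is large and $b$ is small at the same time? Can the running time in Theorem 4 be made comparable to the number of queries?

# Appendix

## A. Notations and standard facts

Symbols introduced inside a proof are local to it. The sets $\{\Delta_f>\gamma\}$ are projections of Borel sets, hence universally measurable. Learners and oracles are assumed measurable.

Let $\sigma_N$ be the uniform probability measure on $S^{N-1}$, and let $A_t$ be the open Euclidean $t$-neighbourhood of $A$. Lévy's inequality (Matoušek, 2002, Theorem 14.1.1) states that $\sigma_N(A)\ge1/2$ implies $\sigma_N(A_t)\ge1-2e^{-Nt^2/2}$. Applied to hemispheres, it gives
$$
\sigma_N\{\omega:|\langle\omega,w\rangle|>t\|w\|\}\le4e^{-Nt^2/2}. \tag{3}
$$
For $r=4\sqrt{\log N/N}$ and large $N$, it also gives
$$
\sigma_N(A)\ge1/18\quad\Longrightarrow\quad\sigma_N(A_r)\ge1-1/N. \tag{4}
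$$
Indeed, if $\sigma_N(A_{r/2})<1/2$, applying the inequality to the complement of $A_{r/2}$ yields $\sigma_N(A)\le2N^{-2}$. Otherwise we apply it to $A_{r/2}$.

We also use that the empirical risk $L_n$ satisfies $\sup_{\mathcal F}|L_n-L|=O(R\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$ (Shalev-Shwartz and Ben-David, 2014, Theorem 26.12).

## B. Technical lemmas

The first lemma is an indistinguishability argument of a kind familiar from value-oracle lower bounds (Feige et al., 2011).

**Lemma 1 (Hidden deletions).** *Fix the distribution of $(X,Y)$ and a similarity relation $\sim_0$. Let $\sim_\omega$ be a random similarity relation contained in $\sim_0$, such that each fixed pair of $\sim_0$ is missing from $\sim_\omega$ with probability at most $\pi$. Write $\phi_0,\phi_\omega$ for the corresponding unfairness at a fixed threshold. Suppose that $L(f)\le L_0$ implies $\phi_0(f)>\beta$ for every Borel $f$, where $\beta>0$. Then, for every $\kappa\in(0,1)$ and every learner making at most $q$ queries, there are $\omega$ and an oracle for $\sim_\omega$ such that*
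$$
\mathbf P\{L(\hat f)\le L_0,\ \phi_\omega(\hat f)\le(1-\kappa)\beta\}\le(q+1/\kappa)\pi .
$$

**Lemma 2 (Lipschitz envelope).** *Let $\mathcal X$ be convex, let $\|\cdot\|_W$ be a norm with unit ball $W$, and let $g:\mathcal X\to[0,1]$. Put*
$$
D(x)=\sup\{|g(x')-g(x)|:x'\in\mathcal X,\ x'-x\in W\}.
$$
*There is a Lipschitz function $H$ with $|H-g|\le D$ everywhere and $\sup_{w\in W}\langle\nabla H(x),w\rangle\le2D(x)$ at almost every interior point.*

**Lemma 3 (Dropping walk).** *Let $\gamma\le1$. Suppose that some $\theta^\star\in\Theta$ satisfies $\Delta_{f_{\theta^\star}}(x_i)\le\gamma$ for all but at most $k$ indices. With probability at least $e^{-2J}/4$, the dropping walk returns a parameter that violates at most $k+2m$ indices.*

The last lemma is a multiscale form of rounding to a randomly shifted grid, a device used for reproducible estimation by Impagliazzo et al. (2022).

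**Lemma 4 (Interval rounding).** *There is a random function $\rho(p,q)$, defined for $p<q$, with these properties.*

1. *It is nondecreasing in both arguments, and $\rho(p+\gamma,q+\gamma)=\rho(p,q)+\gamma$.*
2. *$\rho(p,q)\in[p,q]$ and $\mathbf E\rho(p,q)=(p+q)/2$.*
3. *If $p\le p'$, $q\le q'$ and $\delta=(p'-p)+(q'-q)$, then*
$$
\mathbf P\{\rho(p,q)\ne\rho(p',q')\}\le\frac{2\delta}{q'-p}+\frac{4\delta}\gamma .
$$

## C. Proofs

### Proof of Lemma 1

Fix an oracle for $\sim_0$. Let the oracle for $\sim_\omega$ copy its answer unless that answer uses a deleted pair, in which case it gives any valid answer. Copied answers are valid because neighbourhoods only shrink.

Fix the learner's observations and coins, which are independent of $\omega$. Let $f$ be its output with the oracle for $\sim_0$. That run involves at most $q$ returned pairs, so with probability at least $1-q\pi$ the run under $\sim_\omega$ is identical.

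Every point treated unfairly by $f$ under $\sim_0$ has a witnessing pair, which survives with probability at least $1-\pi$. By Fubini's theorem, the nonnegative variable $\phi_0(f)-\phi_\omega(f)$ has mean at most $\pi\phi_0(f)$. If $L(f)\le L_0$ and $\phi_\omega(f)\le(1-\kappa)\beta$, this variable exceeds $\kappa\phi_0(f)$, which has probability at most $\pi/\kappa$.

The claimed bound therefore holds on average over $\omega$, and hence for some $\omega$. ∎

### Proof of Lemma 2

For $0\le\lambda\le1$, let $g_\lambda(x)=\sup\{g(x'):x'\in\mathcal X,\ \|x'-x\|_W\le\lambda\}$. Then $g\le g_\lambda\le g+D$. Define
$$
H(x)=2\int_{1/4}^{3/4}g_\lambda(x)\,d\lambda ,
$$
so that $|H-g|\le D$.

If $\delta=\|x'-x\|_W\le1/4$, then $g_{\lambda-\delta}(x)\le g_\lambda(x')\le g_{\lambda+\delta}(x)$ for $\lambda\in[1/4,3/4]$. Shifting the interval of integration by $\delta$ changes the integral by at most $\delta D(x)$. Hence $|H(x')-H(x)|\le2D(x)\delta$. Since $D\le1$ and $\mathcal X$ is convex, $H$ is Lipschitz. Rademacher's theorem then gives the gradient bound. ∎

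### Proof of Lemma 3

Let $O$ be the set of exceptional indices and put $\vartheta=(\theta^\star,1)$, so $\|\vartheta\|^2\le2$. Set $h_{ij}=0$ for every round $j$ that is not completed.

In a pass with iterates $\theta_t$ and vectors $w_t$, we have $\|\theta_1-\theta^\star\|\le1$ and
$$
\|\theta_{t+1}-\theta^\star\|^2\le\|\theta_t-\theta^\star\|^2-\tfrac2{\sqrt T}\langle w_t,\theta_t-\theta^\star\rangle+\tfrac1T .
$$
Summing over a completed pass gives $\sum_t\langle w_t,\theta_t-\theta^\star\rangle\le\sqrt T$. Since $\langle w_t,\theta_t\rangle>\gamma+\tau$,
$$
\frac1T\sum_t\langle(w_t,-\gamma),\vartheta\rangle\ge\tau-T^{-1/2}\ge\tau/2 .
$$
Terms recorded for indices outside $O$ are nonpositive. Each recorded vector has norm at most $\sqrt2$, each index is used at most $T$ times, and a round has $mT$ steps. So in every completed round,
$$
\langle h_{ij},\vartheta\rangle\le0\ \ (i\notin O),\qquad\sum_{i\in O}\langle h_{ij},\vartheta\rangle\ge\frac{m\tau}2,\qquad\|h_{ij}\|^2\le2,\qquad\sum_i\|h_{ij}\|^2\le2m .
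$$

Let $\mathbf Q$ be the law under which $\xi_1,\dots,\xi_J$ are independent $\mathcal N(\vartheta,I)$. Note that $h_{ij}$ depends only on $\xi_1,\dots,\xi_{j-1}$.

*Few ordinary indices are dropped.* For $i\notin O$, the final score is at most the martingale sum $M_i=\sum_j\langle h_{ij},\xi_j-\vartheta\rangle$, and $\sum_i\mathbf E_{\mathbf Q}M_i^2\le2mJ$. A dropped index keeps its score. By Chebyshev's inequality, the expected number of dropped indices outside $O$ is at most $m/4$. This number exceeds $m$ with $\mathbf Q$-probability at most $1/4$.

*The walk halts.* Each final score is at most $\sqrt{8J}+\max_j|\langle h_{ij},\xi_j\rangle|$, and $\mathbf E_{\mathbf Q}\langle h_{ij},\xi_j\rangle^2\le6$. Hence $\mathbf E_{\mathbf Q}z_i\le\sqrt{8J}+\sqrt{6J}\le6\sqrt J$. If $S$ is the number of completed rounds, then
$$
\frac{m\tau}2\,\mathbf E_{\mathbf Q}S\le\sum_{i\in O}\mathbf E_{\mathbf Q}z_i\le6k\sqrt J .
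$$
Thus $\mathbf Q(S=J)\le12k/(m\tau\sqrt J)\le1/4$.

Let $E$ be the event that the walk halts having dropped at most $m$ indices outside $O$. Then $\mathbf Q(E)\ge1/2$. On $E$, every violated index has either been dropped or been used $T$ times in the current round. There are at most $k+m$ indices of the first kind and $m$ of the second. Finally, the Cauchy–Schwarz inequality gives
$$
\tfrac14\le\mathbf Q(E)^2\le\mathbf P(E)\,\mathbf E_{\mathbf P}(d\mathbf Q/d\mathbf P)^2=\mathbf P(E)\,e^{J\|\vartheta\|^2}\le\mathbf P(E)\,e^{2J}.\qquad∎
$$

### Proof of Lemma 4

Let $U$ be uniform on $[0,\gamma)$ and consider the nested grids $U+2^{-j}\gamma\mathbb Z$, $j\ge0$. A closed interval $I$ with length in $(0,\gamma)$ contains exactly one point of the coarsest grid that it meets. Call this point $\chi(I)$. If a subinterval $I'$ contains $\chi(I)$, then $\chi(I')=\chi(I)$.

It follows that $\chi$ is nondecreasing in both endpoints. Indeed, if two ordered intervals had their points in the reverse order, both points would lie in the intersection and so both would equal its point. The map $\chi$ commutes with translation by $\gamma$. By reflection symmetry, $\mathbf E\chi(I)$ is the midpoint of $I$.

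With $o=(p+q)/2$, define
$$
\rho(p,q)=\chi\big([\max\{p,o-\gamma/4\},\ \min\{q,o+\gamma/4\}]\big).
$$
This truncation is monotone and preserves the midpoint, which proves parts 1 and 2.

For part 3 we may assume $\delta<\gamma$. Let $I$ be the convex hull of the two truncated intervals. Then
$$
\min\{q'-p,\gamma/2\}\le|I|\le(\gamma+\delta)/2<\gamma .
$$
The two values of $\rho$ agree if $\chi(I)$ lies in both truncated intervals, and the rest of $I$ has length at most $\delta$. The point $\chi(I)$ belongs to the grid whose mesh lies in $(|I|/2,|I|]$. That grid meets a fixed set of length $\delta$ with probability at most $2\delta/|I|$. ∎

### Proof of Theorem 1

Use a first sample to obtain an empirical risk $\hat L$ with $\sup_{\mathcal F}|\hat L-L|\le b/6$, with probability $1-\delta/4$. For each multiple $r\in(0,2]$ of $b/6$, let
$$
\Theta_r=\{\theta:\|\theta\|\le1,\ \hat L(f_\theta)\le r\}.
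$$
Then $\theta^\star\in\Theta_r$ for some such $r\le L^\star+b/3$.

Draw a second sample $x_1,\dots,x_n$ and set
$$
\tau=\gamma b/2,\qquad a_0=\min\{a,\alpha\},\qquad k=(\alpha+a_0/8)n,\qquad m=\lfloor an/4\rfloor .
$$
Take $n$ to be a sufficiently large multiple of $a_0^{-2}\,T\log(T/(a_0b\delta))$. By Hoeffding's inequality, $\theta^\star$ has at most $k$ exceptional indices with probability $1-\delta/4$.

For each nonempty $\Theta_r$, run the walk $\lceil4e^{2J}\log(4/\delta)\rceil$ times. Accept an output if it violates at most $k+2m$ indices, and let $\theta$ be an accepted output with the smallest $r$. By Lemma 3, except with probability $\delta/4$ this $r$ is at most $L^\star+b/3$. Then $L(f_\theta)\le L^\star+b/2$.

To bound the population unfairness we use sample compression (Littlestone and Warmuth, 1986). Given the first sample, $\theta$ is determined by $r$ and by the sequence of at most $T$ points used in its last pass. For a fixed $r$ and a fixed sequence of indices, it is independent of the remaining points. Hoeffding's inequality and a union bound over at most $(12/b)(n+1)^T$ choices give, with probability $1-\delta/4$,
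$$
\phi(f_\theta;\gamma+\tau)\le\frac{k+2m}{n-T}+\frac a8\le\alpha+a .
$$
By (1), $f_\theta/(1+b/2)$ is an $(a,b)$-solution.

Each run makes $O(JmTn)$ queries. Since $k/m\le16\alpha/a$, we have $J\le1+O(\alpha^2/(a\gamma b)^2)$, which gives the stated cost. ∎

### Proof of Theorem 2

The argument uses concentration of measure to produce adversarial examples, as in Mahloujifar et al. (2019). Put
$$
N=\lfloor(10^{-4}\alpha\gamma/b)^2\rfloor,\qquad s=0.01/\sqrt N,\qquad r=4\sqrt{\log N/N}.
$$
Then $b\le0.01\alpha\gamma s$. Choosing $b_0$ small makes $N$ as large as needed.

**The instance.** For $u\in S^{N-1}$, define points of $\mathbb R^{1+N+N}$ by
$$
x_\pm(u)=\pm2\gamma(1+s,\,u,\,0),\qquad x_0(u)=(0,\,0,\,2\gamma u).
$$
The domain consists of these points and the origin. The family $x_0$ has mass $1.8\alpha$, and each family $x_\pm$ has mass $0.05\alpha$, with $u$ uniform in each. The origin has the remaining mass. The label is $\pm1$ on $x_\pm$ and a fair coin elsewhere.

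Apart from reflexive pairs, $\sim_0$ joins $x_0(u)$ to $x_+(u')$ and to $x_-(u')$ whenever $\|u-u'\|\le r$. Related points are within Euclidean distance $4\gamma\le1$.

For $\omega$ uniform on $S^{N-1}$, the relation $\sim_\omega$ keeps such a pair only if $|\langle\omega,u-u'\rangle|\le s$. By (3), a fixed pair is deleted with probability at most
$$
\pi=4e^{-Ns^2/(2r^2)}=\exp\{-\Omega(N/\log N)\}.
$$

**A good fair linear model.** The parameter $\tfrac12(1,\omega,0)$ gives a model $f_\omega\in\mathcal F$. It vanishes on the family $x_0$ and at the origin, and
$$
f_\omega(x_\pm(u))=\pm\gamma(1+s+\langle\omega,u\rangle).
$$
If $\langle\omega,u\rangle\le-2s$, all three points indexed by $u$ are treated fairly under $\sim_\omega$. The other $u$ have measure at most $0.51$ for large $N$, since $\sqrt N\langle\omega,u\rangle$ is asymptotically standard normal. Thus $\phi_\omega(f_\omega;\gamma)\le0.51\cdot1.9\alpha<\alpha$.

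Let $\bar L=(1-0.1\alpha)\log2+0.1\alpha\,\ell(\gamma)$. Since $\ell'(\gamma)\le-0.4$ and $\ell''\le1/4$, for large $N$,
$$
L^\star\le L(f_\omega)\le\bar L-0.1\alpha\Big(0.4\gamma s-\frac{\gamma^2(s^2+1/N)}8\Big)\le\bar L-0.03\alpha\gamma s. \tag{5}
$$

**No function is as good under $\sim_0$.** Suppose that $\phi_0(f;\gamma)\le1.6\alpha$. Let $G$ be the set of $u$ for which $x_0(u)$ is treated fairly. Then $\sigma_N(G)\ge1/9$.

Let $t$ be a median of $f(x_0(u))$ on $G$. The subsets of $G$ on which $f(x_0(u))\le t$ and on which $f(x_0(u))\ge t$ both have measure at least $1/18$. By (4), each of the inequalities
$$
f(x_+(u))\le t+\gamma,\qquad f(x_-(u))\ge t-\gamma
$$
holds outside a set of measure $1/N$.

By convexity, $\ell(t+\gamma)+\ell(\gamma-t)\ge2\ell(\gamma)$. Points whose label is a fair coin have conditional risk at least $\log2$. Therefore, for large $N$,
$$
L(f)\ge\bar L-0.1\alpha/N>\bar L-0.02\alpha\gamma s=:L_0 .
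$$

Apply Lemma 1 with $\beta=1.6\alpha$ and $\kappa=1/16$. By (5), an $(\alpha/2,b)$-solution has risk at most $L_0$ and unfairness at most $(1-\kappa)\beta$. For some $\omega$, the success probability is thus at most $(q+16)\pi$. This is at most $0.1$ when $c$ and $b_0$ are small. ∎

### Proof of Theorem 3

Put
$$
M=\lceil3/\eta\rceil,\qquad A=\lceil120M\Gamma/\eta\rceil,\qquad c=1/(64A^6),\qquad K=\lceil AC\rceil,
$$
$$
N=\lfloor1/(AK\gamma)\rfloor^2,\qquad p=NK,\qquad\mu=\frac1{2K\sqrt N},\qquad r=\frac{A\gamma}{\sqrt N}.
$$
The hypotheses imply
$$
AK\gamma\le1,\qquad\sqrt N\ge\frac1{4A^2C\gamma},\qquad\gamma\le\frac{2\mu}A,\qquad C\alpha\le\frac\gamma A,\qquad K\alpha<1 .
$$

**Step 1: the instance.** Let $X=(T,U,Z)$ be uniform on
$$
\mathcal X=[-M,M]\times[-\tfrac12,\tfrac12]^p\times[0,\tfrac12],
$$
and let $Y=\operatorname{sign}(T)$. Then $d=p+2\le\gamma^{-2}$ and $\|x\|\le1/\gamma$ on $\mathcal X$. Write $e_0$ for the direction of $t$ and $e_1,\dots,e_p$ for the directions of $u$.

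Choose disjoint closed intervals $I_1,\dots,I_p$ with $\mathbf P(Z\in I_i)=\alpha/N$. Set
$$
W=[-\gamma,\gamma]\times[-r,r]^p\times[-\tfrac12,\tfrac12],\qquad v_i=\mu e_0+\tfrac12e_i .
$$
The relation $\sim_0$ consists of two kinds of pairs:

- *box pairs*, for which $x'-x\in W$;
- *pairs of type $i$*, for which $z=z'\in I_i$ and $x'-x=\pm v_i$.

All these differences have norm at most $1$, since $pr^2=KA^2\gamma^2\le1/K$.

Split $\{1,\dots,p\}$ into $N$ blocks of size $K$. Let $\omega$ contain one index from each block, chosen uniformly and independently. Define
$$
\theta_\omega=\Big(\frac12,\ \Big(\frac{\mathbf 1[i\in\omega]-1/K}{2\sqrt N}\Big)_{i\le p},\ 0\Big),\qquad\|\theta_\omega\|\le1 .
$$
The relation $\sim_\omega$ keeps all typed pairs, and keeps a box pair only if $|\langle\theta_\omega,x'-x\rangle|\le\gamma$.

For $w\in W$, the variable $\langle\theta_\omega,w\rangle-w_0/2$ is a sum of $N$ independent centered terms, each with range at most $r/\sqrt N=A\gamma/N$. By Hoeffding's inequality, a fixed pair is deleted with probability at most
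$$
\pi=2e^{-N/(2A^2)}\le2e^{-2c/(C\gamma)^2}.
$$

We have $\langle\theta_\omega,v_i\rangle=0$ for $i\notin\omega$. So $f_{\theta_\omega}$ can be unfair only when $Z\in\bigcup_{i\in\omega}I_i$, an event of probability $\alpha$. The bound $\ell(y)\le e^{-y}$ and Hoeffding's lemma give
$$
L^\star\le L(f_{\theta_\omega})\le e^{1/32}\,\mathbf Ee^{-|T|/2}\le3/M\le\eta .
$$

It remains to prove that every Borel $f$ satisfies
$$
\phi_0(f;\Gamma\gamma)\le2C\alpha\quad\Longrightarrow\quad L(f)>\log2-\eta. \tag{6}
$$
Given (6), Lemma 1 with $\beta=2C\alpha$ and $\kappa=1/2$ bounds the success probability by $(q+2)\pi\le6e^{-1/c}<0.1$.

**Step 2: regularizing $f$.** Assume the left side of (6). Let $g=1/(1+e^{-f})$, and take $D$ and $H$ from Lemma 2. Differences of $g$ are no larger than those of $f$, so
$$
\mathbf P(D>\Gamma\gamma)\le2C\alpha,\qquad\mathbf ED\le\Gamma\gamma+2C\alpha\le2\Gamma\gamma .
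$$
Lemma 2 gives $\gamma|\partial_0H|+r\sum_{i=1}^p|\partial_iH|\le2D$ almost everywhere. Consequently,
$$
|\partial_0H|\le2\Gamma+\frac2\gamma\mathbf 1[D>\Gamma\gamma],\qquad\frac1p\sum_{i=1}^p\mathbf E|\partial_iH|\le\frac{4\Gamma\gamma}{pr}=\frac{8\Gamma\mu}A. \tag{7}
$$

Let $F(x)=|H(x+\mu e_0)-H(x)|$ if $t\le M-\mu$, and $F(x)=0$ otherwise. Let $F_0=\min\{F,2\Gamma\mu\}$. Integrating the first bound in (7) along $e_0$ gives
$$
\mathbf E(F-F_0)\le4\mu C\alpha/\gamma\le4\mu/A. \tag{8}
$$
Here and below we use that translations within $\mathcal X$ preserve the uniform measure.

**Step 3: $H$ barely depends on $t$.** Let $i$ be uniform on $\{1,\dots,p\}$ and independent of $X$. Put $\mathcal X_i=\{x:u_i\le0,\ t\le M-\mu\}$. Then
$$
\mathbf EF_0=\mathbf E\big[\mathbf 1_{\mathcal X_i}(X)\{F_0(X)+F_0(X+e_i/2)\}\big].
$$
For $x\in\mathcal X_i$, the triangle inequality gives
$$
\begin{aligned}
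F(x)+F(x+e_i/2)\le{}&2|H(x+v_i)-H(x)|\\
&+|H(x+v_i)-H(x+\mu e_0)|+|H(x+e_i/2)-H(x)| .
\end{aligned}
$$
The last two terms are increments over segments of length $1/2$ in direction $e_i$. By (7), together they contribute at most $8\Gamma\mu/A$ in expectation.

For the first term, let $X'$ be $X$ with its last coordinate resampled uniformly from $I_i$. Then $X'$ has the law of $X$ conditioned on $Z\in\bigcup_jI_j$, an event of probability $K\alpha$. Let $B$ be the event that $\Delta_f(X')>\Gamma\gamma$ under $\sim_0$. We get $\mathbf P(B)\le2C/K\le2/A$.

We have $X'-X\in W$. If $X\in\mathcal X_i$, then $(X',X'+v_i)$ is a pair of type $i$. So for $X\in\mathcal X_i$, outside $B$,
$$
|H(X+v_i)-H(X)|\le2D(X)+2D(X+v_i)+\Gamma\gamma .
$$
The expectation of the right side over $\{X\in\mathcal X_i\}$ is at most $9\Gamma\gamma$. On $B$ we use $F_0\le2\Gamma\mu$ instead. Together with (8) and $\gamma\le2\mu/A$, this yields
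$$
\mathbf EF\le18\Gamma\gamma+\frac{8\Gamma\mu}A+4\Gamma\mu\cdot\frac2A+\frac{4\mu}A\le\frac{56\Gamma\mu}A .
$$

**Step 4: the risk.** The ratio $M/\mu$ is an integer, so telescoping gives
$$
\mathbf E[YH(X)]=\mathbf E\big[\mathbf 1[T<0]\{H(X+Me_0)-H(X)\}\big]\le\frac M\mu\,\mathbf EF\le\frac{56M\Gamma}A .
$$
Since $\mathbf E|H-g|\le2\Gamma\gamma\le2\Gamma/A$, it follows that $\mathbf E[Yg(X)]\le58M\Gamma/A<\eta/2$.

Finally, $\ell(Yf)=-\log\{\tfrac12+Y(g-\tfrac12)\}$ and $\mathbf EY=0$. Jensen's inequality gives
$$
L(f)\ge-\log\big(\tfrac12+\mathbf E[Yg]\big)\ge\log2-2\,\mathbf E[Yg]>\log2-\eta .
$$
This proves (6). ∎

### Proofs of Corollaries 1 and 2

For part 1 of Corollary 1, apply Theorem 2 with $b=c'/\sqrt{\log n\log\log n}$. For small $c'$, the bound of that theorem exceeds the given polynomial number of queries, and $d\le b^{-2}\le\log^2n$ for large $n$.

For part 2 we may assume $b_n<1$. Apply Theorem 1 with $\delta=1/n$ and $a_n=(b_n\sqrt{\log n})^{-1/2}$. Then $a_n\to0$ and $(a_nb_n)^{-2}=o(\log n)$. Part 3 follows from the sample size in Theorem 1.

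Corollary 2 follows from Theorem 1 with $a=(C-1)\alpha$, and from Theorem 3 with $\Gamma=1$ and $\eta=(\log2-b)/2$. ∎

### Proof of Theorem 4

We construct a distribution over accurate linear models and round its quantiles. Put
$$
\eta=\frac{\alpha\gamma}R,\qquad\sigma=\frac{C\gamma}{100},\qquad M=\frac{8\log(4/\eta)}{\sigma^2},\qquad\eta_0=\frac{\eta e^{-2M}}4,\qquad s=\frac b4 .
$$
Take samples large enough that all estimates below are correct except with probability $\alpha b/(4(R+2))$. If the construction fails, return $0$. The output is always bounded by $R+1$. Incorrect estimates therefore add at most $\alpha$ to the expected unfairness and $b/4$ to the expected risk, and from now on we assume that the estimates are correct.

**Step 1: an ensemble.** Take a $\gamma b/(16R)$-net of the unit ball, with logarithmic size $O(d\log(R/(\gamma b)))$. The net point $\theta^\circ$ nearest to $(1-b/16)\theta^\star$ satisfies
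$$
\phi(f_{\theta^\circ};\gamma)\le\alpha,\qquad L(f_{\theta^\circ})\le L^\star+b/8 .
$$
Estimate the risk of every net point within $b/16$. For each multiple $r\le2$ of $b/16$, start from the set $V$ of net points with estimated risk at most $r$, and run the following variant of the halving algorithm (Littlestone, 1988).

For a point $x$, define $E_x\subseteq V$ greedily, starting from the empty set. While there is $v\sim x$ such that more than $\eta_0|V|$ parameters in $V\setminus E_x$ have $|\langle\theta,v-x\rangle|>\gamma$, add those parameters to $E_x$. Each search is one query, about the function that maps $v$ to this count and vanishes at $x$. So $E_x$ costs at most $1+1/\eta_0$ queries.

On a fresh sample, estimate $\mathbf P(\theta\in E_X)$ within $\alpha/2$ for every $\theta\in V$. Discard the parameters whose estimate exceeds $3\alpha/2$. Stop if at least half of $V$ survives or if nothing survives. Otherwise repeat with the survivors.

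The number of repetitions is logarithmic in the size of the net. Since $1/\eta_0=(4/\eta)^{1+16/\sigma^2}$, the total number of queries is as claimed. No further queries are made.

The point $\theta^\circ$ is never discarded. Let $\Pi_0$ be uniform on the final survivors for the smallest $r$ that has any. Every survivor satisfies $L(f_\theta)\le L^\star+b/2$ and $\mathbf P(\theta\in E_X)\le2\alpha$. Moreover, for all $x$ and all $v\sim x$,
$$
\Pi_0\{\theta\notin E_x,\ |\langle\theta,v-x\rangle|>\gamma\}\le2\eta_0. \tag{9}
$$

**Step 2: concentrating the ensemble.** We use an exponential tilt, in the spirit of Eldan (2018). Let $m\in\mathbb R^d$ maximize
$$
\log\mathbf E_{\Pi_0}e^{M\langle m,\theta\rangle}-M\|m\|^2/2,
$$
and let $\Pi\propto e^{M\langle m,\theta\rangle}\Pi_0$. Stationarity gives $m=\mathbf E_\Pi\theta$. Hence $\|m\|\le1$ and $\Pi\le e^{2M}\Pi_0$.

Comparing $m$ with $m+w/M$ gives $\log\mathbf E_\Pi e^{\langle w,\theta-m\rangle}\le\|w\|^2/(2M)$ for every $w$. Therefore, for $v\sim x$,
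$$
\Pi\{|\langle\theta-m,v-x\rangle|>\sigma/2\}\le2e^{-M\sigma^2/8}=\eta/2 .
$$
The event in (9) also has $\Pi$-probability at most $\eta/2$.

Put $\zeta_x=\Pi(E_x)+\eta$, so that $\mathbf E\zeta_X\le3\alpha$. If $\zeta_x<1$, some $\theta$ avoids $E_x$ and both events, which forces $|\langle m,v-x\rangle|\le\gamma+\sigma/2$. Thus, for every $v\sim x$,
$$
\Pi\big\{|\langle\theta,v-x\rangle|>\gamma+\sigma\mathbf 1_{E_x}(\theta)\big\}\le\eta. \tag{10}
$$

**Step 3: the model and its risk.** Let $Q_x$ be the quantile function of $\langle\theta,x\rangle$ under $\Pi$. Draw $u$ uniformly from $(0,1/2)$, independently draw $\rho$ from Lemma 4, and return
$$
\hat f(x)=\rho\big(Q_x(u)-s,\ Q_x(u+\tfrac12)+s\big).
$$
By part 2 of Lemma 4 and convexity, the expected loss at $x$, given $u$, is at most the average of the losses at the two endpoints. Averaging over $u$ and using that $\ell$ is 1-Lipschitz,
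$$
\mathbf EL(\hat f)\le\mathbf E_\Pi L(f_\theta)+s\le L^\star+3b/4 .
$$

**Step 4: fairness.** Fix $x$ with $\zeta=\zeta_x<1/4$ and write $Q=Q_x$. Let $Q^+$ be the quantile function of $\langle\theta,x\rangle+\sigma\mathbf 1_{E_x}(\theta)$, and put $\tilde Q(t)=Q^+(t+\eta)$. By (10), for $0<t<1-\zeta$ and every $v\sim x$,
$$
Q_v(t)\le\tilde Q(t)+\gamma,\qquad Q(t)\le\tilde Q(t)\le Q(t+\zeta).
$$
The range of $Q^+$ has length at most $2R+\sigma$, and $\int_0^1(Q^+-Q)=\sigma\Pi(E_x)$. Hence
$$
\int_0^{1-\zeta}(\tilde Q-Q)\le\sigma\zeta+2R\eta. \tag{11}
$$

Suppose that $u<1/2-\zeta$, which fails with probability $2\zeta$. Let $p,q$ be the two arguments of $\rho$ in $\hat f(x)$, and define $p',q'$ in the same way from $\tilde Q$. Part 1 of Lemma 4 gives
$$
\hat f(v)\le\rho(p',q')+\gamma\qquad\text{simultaneously for all }v\sim x .
$$
So some neighbour can exceed $\hat f(x)+\gamma$ only if $\rho(p,q)\ne\rho(p',q')$.

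Let $o=Q(1/2)$ and $\Lambda(t)=\log(1+|Q(t)-o|/s)$. We have $p\le p'<o<q\le q'$. With $\delta=(p'-p)+(q'-q)$, the inequality $1-y\le\log(1/y)$ gives
$$
\begin{aligned}
\frac\delta{q'-p}&\le\log\frac{o-p}{o-p'}+\log\frac{q'-o}{q-o}\\
&\le\{\Lambda(u)-\Lambda(u+\zeta)\}+\{\Lambda(u+\tfrac12+\zeta)-\Lambda(u+\tfrac12)\}.
\end{aligned}
$$
The function $\Lambda$ is monotone on each half of $(0,1)$, with values in $[0,\log(1+8R/b)]$. Each brace therefore integrates over $u\in(0,1/2-\zeta)$ to at most $\zeta\log(1+8R/b)$.

By (11) and part 3 of Lemma 4, the probability that some $v\sim x$ has $\hat f(v)>\hat f(x)+\gamma$ is at most
$$
2\zeta+8\zeta\log(1+8R/b)+\frac{8\sigma\zeta+16R\eta}\gamma .
$$
This bound is trivially true when $\zeta\ge1/4$. The same argument with signs reversed bounds the probability that some $v\sim x$ has $\hat f(v)<\hat f(x)-\gamma$.

Averaging over $X$ and including the event of incorrect estimates, we obtain
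$$
\mathbf E\,\phi(\hat f;\gamma)\le\alpha\{45+48\log(1+8R/b)+0.48\,C\}\le C\alpha
$$
for a large enough constant $c$, and $\mathbf EL(\hat f)\le L^\star+b$. ∎
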